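# On the Limits of Delay Aware Shared Access with a Lattice of Primary Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much secondary traffic can share a band with an infinite network of delay constrained primary links. The primaries are Bernoulli queues on a planar lattice, with i.i.d. loads bounded away from zero and saturation, and i.i.d. allowances $\Delta$ for added mean delay. The secondaries form a Poisson point process that is redrawn in every slot. Fading is Rayleigh and the pathloss exponent is $\alpha>2$. We optimize over all causal access and power control protocols that do not see the current fading.

When the primaries do not interfere with one another, a positive secondary throughput per unit area is possible if and only if $\mathbb E[\Delta^{-2/(\alpha-2)}]<\infty$. As an explicit weighted version $\Lambda$ of this moment grows, the maximum throughput is $(1+o(1))(\log\Lambda/\Lambda)^{\alpha/2-1}$. It is asymptotically attained by random access driven by a queue-weighted busy tone. In particular, suppose that the delay limit is common to all primaries and that the load density is continuous and positive at the critical load. Then sharing that preserves every attainable delay guarantee is possible exactly when $\alpha>4$. When the primaries interfere weakly with one another, the moment criterion remains exact and the throughput is determined up to a power of $\log\Lambda$.

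## 1 Introduction

Licensed links with bursty traffic leave the channel unused for much of the time, and they can often tolerate some extra delay. Shared access turns these two resources into throughput for secondary users. Chen, Pappas, Kountouris and Angelakis [1] proposed to do this through congestion control. In their protocol, a Poisson field of secondary nodes adapts its access probability to the queue of one primary link, and falls silent when that queue exceeds a limit. The goal is to maximize the secondary throughput per unit area under a constraint on the primary delay.

A licensed network has many links, and this changes the problem. With one primary, the secondaries can always use its idle slots at no cost. With primaries throughout the plane, some primary is always busy and some primary is always congested. Moreover, a primary with little delay to spare is sensitive to secondaries far away. It is then unclear whether any positive throughput is compatible with all the delay constraints, and what should replace the congestion limit.

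### 1.1 Related Work

The closest work is [1]. We keep its channel, traffic and secondary mobility models. It optimizes within a family of threshold protocols for one primary, in closed form when there is no congestion control. Stable throughput with one primary queue and several secondaries is studied in [2].

Spatial protection of primaries is usually analyzed for a given access rule and an outage criterion. Examples are exclusive regions [3], the Poisson hole model [4], thresholds on the strongest beacon from an active primary [5], and directional license sharing [6]. In [7], [8], both tiers are shown to keep their stand-alone throughput scaling laws, and [8] also treats delay scaling. These results preserve orders of growth and do not impose a delay limit on each link. We are not aware of an earlier converse over all protocols for infinitely many individual delay constraints.

Several of our tools are classical. Busy tones go back to [9] and queue-weighted scheduling to [10]. Our moment condition resembles the criterion for random discs to cover the plane [11]. Coverage alone does not rule out sharing, however, because a secondary can wait for idle slots. The path expansion in Appendix F follows the idea of disagreement percolation [12]. We use the standard formulas for Poisson processes from [13].

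### 1.2 Contribution

The following results hold for the lattice model of Section 2. The first three concern primaries that do not interfere with one another.

- We give a necessary and sufficient condition for positive secondary throughput. We also find the maximum throughput, with its exact constant, in the limit of tight protection (Theorem 1). The converse covers centralized schedulers that know every queue and every position.
- We give a random access protocol that is asymptotically optimal. A secondary compares one distance-weighted sum of queue lengths with a local congestion limit.
- We show that $\alpha=4$, the value used in the numerical study of [1], is a critical exponent under a common delay limit and continuously distributed loads (Corollary 1).
- For sufficiently weak mutual interference, where the primaries form an infinite system of interacting queues, we prove the same criterion and determine the throughput up to a power of a logarithm (Theorem 2).

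## 2 System Model

### 2.1 Network Topology

The primary receivers (PRs) are at the points $y_i$ of the lattice $\ell\mathbb Z^2$, whose density is $\lambda_p=\ell^{-2}$. Each primary transmitter (PT) has a fixed position at distance $d_p\le\ell/2$ from its PR. It transmits with power $P_1$ whenever its queue is nonempty. Time is slotted, and
$$Q_i(t+1)=Q_i(t)-S_i(t)+A_i(t).$$
Here $S_i(t)$ indicates a successful transmission, and the arrivals $A_i(t)$ are independent Bernoulli variables of mean $\lambda_i$.

Primary $i$ accepts an increase of at most $\Delta_i\in[0,\infty]$ in its mean delay. The *marks* $(\lambda_i,\Delta_i)$ are i.i.d. over $i$ and fixed in time. The two components of a mark may be dependent, and $\Delta_i=\infty$ means that the link is unprotected.

In slot $t$, the secondary transmitters (STs) form a fresh Poisson point process (PPP) $\Phi_t$ of intensity $\lambda_s$. They are saturated. Each has a receiver (SR) at distance $d_s$ in a uniform direction.

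### 2.2 Protocol Model

A *protocol* assigns a power $P_x\in[0,P_{\max}]$ to every $x\in\Phi_t$, where zero means silence. The assignment may be randomized. It may depend on all marks, all current queues, all current positions and the entire past. It may not depend on the fading or the arrivals of the current or later slots.

## 3 Physical Model and Success Probabilities

The pathloss is $r^{-\alpha}$ with $\alpha>2$, and the noise power is $\sigma^2>0$. Fading is Rayleigh, independent over links and slots. A packet is decoded when its SINR exceeds $\theta$. Define
$$\mu=\exp\Big(-\frac{\theta\sigma^2d_p^\alpha}{P_1}\Big),\qquad h_i(t)=1-\prod_{x\in\Phi_t}\Big(1+\frac{\theta d_p^\alpha P_x}{P_1|x-y_i|^{\alpha}}\Big)^{-1}.\tag{1}$$
We assume throughout that $\lambda_i\in[\lambda_{\min},\lambda_{\max}]\subset(0,\mu)$. We consider two cases.

- *Case 1 (coordinated primaries).* A PR receives no interference from other PTs. This idealizes an operator that separates its own links. Given the ST positions and powers, a busy primary succeeds with probability $\mu(1-h_i(t))$.
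- *Case 2 (interfering primaries).* Every busy PT interferes at every PR. The success probability is $\mu(1-h_i(t))\prod_{j\ne i:\,Q_j(t)\ge1}(1-w_{ij})$. Here $w_{ij}=1-(1+\theta d_p^\alpha d_{ji}^{-\alpha})^{-1}$, and $d_{ji}$ is the distance from PT $j$ to PR $i$. We set $w_{ii}=0$.

In both cases, an SR receives interference from all busy PTs and all other active STs. Its success probability at power $P$ is at most $s(P)=\exp(-\theta\sigma^2d_s^\alpha/P)$, with $s(0)=0$. The ratio $s(P)/P$ is largest at $P_*=\min\{P_{\max},\theta\sigma^2d_s^\alpha\}$. Hence
$$\frac{\theta d_p^\alpha P}{P_1}\ge\chi\,s(P),\qquad \chi=\frac{\theta d_p^\alpha P_*}{P_1s(P_*)},\tag{2}$$
with equality at $P=P_*$.

## 4 Network Performance Metrics

### 4.1 Secondary Throughput

Let $\mathcal C_R$ be the disc of radius $R$ about the origin. The secondary throughput is
$$T=\limsup_{R\to\infty}\limsup_{n\to\infty}\frac{\mathbb E[\text{number of successes of STs in }\mathcal C_R\text{ in the first }n\text{ slots}]}{n\pi R^2}.$$
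Our lower bounds also hold with lower limits.

### 4.2 Primary Average Delay

Write $\mathbb E'$ for expectation given all marks, and put $\langle Y\rangle=\limsup_n n^{-1}\sum_{t<n}\mathbb E'Y(t)$. Following Little's law, we define the mean delay of primary $i$, including its transmission time, as $D_i=\langle Q_i\rangle/\lambda_i$.

Let $Q_i^0$ and $D_i^0$ refer to the network with the same initial queues, arrivals and fading, but with all STs silent. Induction on $t$ gives $Q_i^0(t)\le Q_i(t)$ in both cases.

A protocol is *admissible* if almost surely
$$D_i\le D_i^0+\Delta_i\quad\text{for every }i.$$
We denote by $T^*$ the supremum of $T$ over admissible protocols.

## 5 Analysis of the Primary Queues and Delay

The stationary law of an isolated queue with service probability $\mu$ is given in [1, Sec. 6.2]. Summing it gives the Laplace transform
$$e^{-\psi_i(z)}=(1-\lambda_i+\lambda_ie^{-z})\frac{1-\xi_i}{1-\xi_ie^{-z}},\qquad \xi_i=\frac{\lambda_i(1-\mu)}{(1-\lambda_i)\mu}.\tag{3}$$
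Given the marks, we start the queues independently from these laws. In Case 1, the $Q_i^0$ are then independent and stationary, and $D_i^0=(1-\lambda_i)/(\mu-\lambda_i)$.

The next lemma turns the delay constraint into a budget for queue-weighted interference. The budget is
$$\varepsilon_i=\lambda_i(\mu-\lambda_i)\Delta_i/\mu .$$
Let $\mathcal F_t$ denote the marks and the history just before $\Phi_t$ is drawn.

**Lemma 1.** *Consider Case 1.*

*(a) If $D_i\le D_i^0+\Delta_i$, then $\langle Q_i^0h_i\rangle\le\varepsilon_i$.*

*(b) Let $0<\eta<1$. If $\mathbb E[h_i(t)\mid\mathcal F_t]\le\eta(\mu-\lambda_i)/\mu$ for all $t$ and $\langle Q_i^0h_i\rangle\le(1-\eta)\varepsilon_i$, then $D_i\le D_i^0+\Delta_i$.*

*Proof.* See Appendix A. ∎

## 6 Secondary Throughput Optimization under Delay Constraints

Put $\delta=2/\alpha$ and $\gamma=2/(\alpha-2)=\delta/(1-\delta)$. Define
$$K_i=\int_{\mathbb R^2}\frac{\psi_i'(|u|^{-\alpha})}{|u|^{\alpha}}\,du=\pi\delta\,\Gamma(1-\delta)\Big[\mathrm{Li}_{1-\delta}(\xi_i)-\mathrm{Li}_{1-\delta}\Big(\frac{-\lambda_i}{1-\lambda_i}\Big)\Big],\tag{4}$$
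where $\mathrm{Li}$ is the polylogarithm. We also write $K_i=K(\lambda_i)$. The law of the marks enters our results through the single number
$$\Lambda=\lambda_p\,\chi^\gamma\;\mathbb E\big[K_i^{1+\gamma}\varepsilon_i^{-\gamma}\big].\tag{5}$$
It lies between two positive constant multiples of $\mathbb E[\Delta_i^{-\gamma}]$. For $1<\Lambda<\infty$, let
$$\tau^*=(\log\Lambda/\Lambda)^{1/\gamma}.$$

The physical parameters and the interval $[\lambda_{\min},\lambda_{\max}]$ are fixed. Positive constants $c,C$ depend only on them. The symbol $o(1)$ refers to $\Lambda\to\infty$ through finite values, and is *uniform over the law of the marks*.

For a target throughput $\tau$, we give primary $i$ the radius $\rho_i(\tau)=(\chi\tau K_i/\varepsilon_i)^{1/(\alpha-2)}$. With the convention $0\cdot\infty=0$, it satisfies
$$\rho_i(\tau)^\alpha\varepsilon_i=\chi\tau K_i\rho_i(\tau)^2,\qquad \lambda_p\mathbb E[K_i\rho_i(\tau)^2]=\Lambda\tau^\gamma.\tag{6}$$

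### 6.1 Case with Coordinated Primaries

We first describe the protocol. Fix $\eta\in(0,1)$ and set
$$L=\log\Lambda,\quad \tau=(1-\eta)\tau^*,\quad \rho_i=\max\{\rho_i(\tau),L^{1/4}\},\quad q_0=L^{-2},\quad m=\frac{(1-\eta)\tau}{\lambda_ss(P_*)}.$$
With $z_i(x)=(\rho_i/|x-y_i|)^\alpha$, define the congestion level and the congestion limit at $x$ by
$$V(x,t)=\sum_iz_i(x)Q_i(t),\qquad M(x)=\sum_i\psi_i(z_i(x))-\log\frac{q_0}{m}.$$
An ST at $x$ transmits with power $P_*$, independently of the others, with probability
$$q(x,t)=q_0\min\{1,e^{M(x)-V(x,t)}\}.\tag{7}$$

**Remark 1.** Suppose that PR $i$ emits a tone on a control channel with power proportional to $\rho_i^\alpha Q_i(t)$. Then $V(x,t)$ is proportional to the mean tone power received at $x$. The limit $M(x)$ does not change with time. Thus (7) is a local and soft form of the congestion rule of [1].

**Proposition 1.** *In Case 1, for fixed $\eta$ and all large $\Lambda$, protocol (7) is admissible and has $T\ge(1-o(1))(1-\eta)^2\tau^*$.*

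*Proof.* See Appendix C. ∎

We state the converse in a form that serves both cases.

**Proposition 2.** *Consider any protocol in either case. Suppose that there are variables $X_i(t)\ge0$ with the following properties.*

- *For each $t$, given the marks, $\Phi_t$ and the $X_i(t)$ are mutually independent, and $\mathbb E'e^{-zX_i(t)}=e^{-\psi_i(z)}$.*
- *Almost surely, $\langle X_ih_i\rangle\le\varepsilon_i$ for all $i$.*

*Then $T\le(1+o(1))\tau^*$, uniformly over such protocols. The same holds if $\xi_i$ is replaced by $0$ in the definitions of $\psi_i$, $K_i$ and $\Lambda$.*

*Proof.* See Appendix D. ∎

**Theorem 1.** *In Case 1, $T^*>0$ if and only if $\mathbb E[\Delta_i^{-2/(\alpha-2)}]<\infty$. Moreover, as $\Lambda\to\infty$,*
$$T^*=(1+o(1))\Big(\frac{\log\Lambda}{\Lambda}\Big)^{\alpha/2-1}.$$

*Proof.* See Appendix E. ∎

**Remark 2.** The formula has a simple interpretation. Against secondary traffic of density $\tau$, primary $i$ needs a guard disc of radius about $\rho_i(\tau)$. A typical point lies in about $\Lambda\tau^\gamma$ such discs. The corresponding queues are all short with a probability that is exponentially small in this number. That probability must be at least of order $\tau$, so $\Lambda\tau^\gamma$ can grow to order $\log\Lambda$.

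### 6.2 Case with Interfering Primaries

In Case 2, a secondary can also harm a primary indirectly, by keeping another primary busy for longer. Under weak coupling, this does not change the criterion.

**Theorem 2.** *There is $\omega_0>0$, depending only on $\alpha$, $\mu$ and $\lambda_{\max}$, such that the following holds in Case 2 whenever $\theta(d_p/\ell)^\alpha\le\omega_0$. We have $T^*>0$ if and only if $\mathbb E[\Delta_i^{-2/(\alpha-2)}]<\infty$. For all large finite $\Lambda$,*
$$c\,\Lambda^{-(\alpha/2-1)}\le T^*\le C\Big(\frac{\log\Lambda}{\Lambda}\Big)^{\alpha/2-1}.$$

*Proof.* See Appendix F. ∎

The hypothesis holds for every sufficiently large lattice spacing $\ell$. If $\Delta_i$ has a density near zero that is bounded above and away from zero, the criterion in both theorems reads $\alpha>4$.

## 7 Examples

Both examples concern Case 1.

### 7.1 A Common Delay Limit

Suppose that all primaries have the same delay limit $D_{\max}>1/\mu$. Without secondaries, primary $i$ meets it exactly when
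$$\lambda_i\le\lambda_c=\frac{\mu D_{\max}-1}{D_{\max}-1}.$$
For a margin $\beta\ge0$, let $T^*(\beta)$ be the supremum of the throughputs for which every primary with $\lambda_i\le\lambda_c-\beta$ still meets the limit.

**Corollary 1.** *Let the loads have a continuous density $f$ on $[\lambda_{\min},\lambda_{\max}]$, with $\lambda_c\in(\lambda_{\min},\lambda_{\max}]$ and $f(\lambda_c)>0$. Then $T^*(0)>0$ if and only if $\alpha>4$. As $\beta\downarrow0$,*
$$T^*(\beta)\sim\begin{cases}\dfrac{\log\log(1/\beta)}{\Lambda_0\log(1/\beta)},&\alpha=4,\\[3mm] \beta^{2-\alpha/2}\Big(\dfrac{(\gamma-1)^2\log(1/\beta)}{\Lambda_0}\Big)^{\alpha/2-1},&2<\alpha<4,\end{cases}$$
*where $\Lambda_0=\lambda_pf(\lambda_c)K(\lambda_c)^{1+\gamma}\big(\chi\mu/(\lambda_c(D_{\max}-1))\big)^\gamma$.*

*Proof.* See Appendix E. ∎

Thus for $\alpha\le4$, no protocol with positive throughput preserves all the guarantees that the primaries could meet alone. At $\alpha=4$, however, the throughput falls extremely slowly as the margin shrinks.

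### 7.2 Identical Primaries

**Corollary 2.** *Let all primaries have the same fixed load and the same allowance $\Delta$. As $\Delta\downarrow0$,*
$$T^*\sim\frac{\varepsilon}{\chi K}\Big(\frac{\gamma\log(1/\Delta)}{\lambda_pK}\Big)^{\alpha/2-1}.$$
*Admissible ALOHA with a constant access probability and power has $T=O(\Delta)$.*

*Proof.* See Appendix E. ∎

The gain of congestion control over ALOHA is therefore unbounded as the protection tightens.

## 8 Conclusions

We studied delay aware shared access with a lattice of primary queues. One negative moment of the delay allowances decides whether sharing is possible, both for coordinated and for weakly interfering primaries. For coordinated primaries, a weighted form of this moment also gives the exact asymptotic throughput, and a local congestion limit attains it.

The formula is a first-order limit. Its error terms decay slowly, and it relies on power-law pathloss at all distances. The logarithmic gap in Theorem 2 and the case of strongly interfering primaries remain open.

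## Appendix A: Proof of Lemma 1

Drop the index $i$, and assume $\Delta<\infty$, since otherwise there is nothing to prove. Let $F(n)=n(n+1)/2-\lambda n\ge0$, so that $F(n)-F(n-1)=n-\lambda$. Given $Q(t)=n$ and $h(t)=h$, the expected increment of $F(Q)$ is
$$\lambda(n+1-\lambda)-\mu(1-h)n=\lambda(1-\lambda)-(\mu-\lambda)n+\mu nh.\tag{8}$$
This also holds for $n=0$.

(a) For an integer $N\ge1$, let $F_N(0)=0$ and $F_N(n)-F_N(n-1)=\min(n,N)-\lambda$. For $n<N$, its drift is (8). For $n\ge N$, its drift is $(N-\lambda)(\lambda-\mu+\mu h)\ge-(\mu-\lambda)n$. In every state, the drift is therefore at least
$$\lambda(1-\lambda)-(\mu-\lambda+1/N)n+\mu nh\mathbf 1\{n<N\}.$$

The nonnegative sequence $\mathbb E'Q(t)$ has increments of size at most one and bounded Cesàro means. Hence $\mathbb E'Q(t)=o(t)$. Since $0\le F_N(n)\le Nn$, summing the drifts gives
$$\mu\langle Qh\mathbf 1\{Q<N\}\rangle\le(\mu-\lambda+1/N)\langle Q\rangle-\lambda(1-\lambda)\le\mu\varepsilon+\langle Q\rangle/N.$$
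By the Cauchy–Schwarz and Markov inequalities, $\langle Q^0\mathbf 1\{Q\ge N\}\rangle\le C(\langle Q\rangle/N)^{1/2}$. Now use $Q^0\le Q$ and let $N\to\infty$.

(b) Let $Z=Q-Q^0\ge0$. Sum (8) over $t<n$, and use $F\ge0$ and $(\mu-\lambda)\mathbb E'Q^0=\lambda(1-\lambda)$. Since $Z(t)$ is $\mathcal F_t$-measurable,
$$(\mu-\lambda)\sum_{t<n}\mathbb E'Z\le\mathbb E'F(Q(0))+\mu\sum_{t<n}\mathbb E'[Q^0h]+\eta(\mu-\lambda)\sum_{t<n}\mathbb E'Z.$$
Thus $\langle Z\rangle\le\mu\varepsilon/(\mu-\lambda)=\lambda\Delta$. ∎

## Appendix B: Auxiliary Estimates

From (3),
$$\psi'(z)=\frac{\lambda e^{-z}}{1-\lambda+\lambda e^{-z}}+\frac{\xi e^{-z}}{1-\xi e^{-z}}.$$
So $\psi$ is increasing and concave, with $\psi(0)=0$. Uniformly for $\lambda\in[\lambda_{\min},\lambda_{\max}]$ and for $\xi$ in a compact subset of $[0,1)$,
$$\psi'(z)+|\psi''(z)|\le Ce^{-z},\quad \psi(z)\le C\min(1,z),\quad \psi(1)\ge c,\quad c\le K\le C.\tag{9}$$
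Substituting $z=|u|^{-\alpha}$ gives $K=\pi\delta\int_0^\infty z^{-\delta}\psi'(z)\,dz$. The integral representation of the polylogarithm then yields (4). Integration by parts gives
$$\int_{\mathbb R^2}\psi(|u|^{-\alpha})\,du=K/\delta.\tag{10}$$

Every disc of radius $r$ contains $\lambda_p\pi r^2+O(1+r)$ lattice points. Let $g$ be nonincreasing, with $0\le g(r)\le C\min(1,r^{-\alpha})$. Integrating the count over the level sets of $g$ gives, for all $x$ and $\rho>0$,
$$\sum_ig(|x-y_i|/\rho)=\lambda_p\rho^2\int_{\mathbb R^2}g(|u|)\,du+O(1+\rho).\tag{11}$$
When $g$ and $\rho$ depend on the mark of $i$, the mean of the sum is obtained by averaging (11) over one mark, because the marks are identically distributed.

Finally, a sum $F$ of independent variables with values in $[0,C]$ satisfies
$$\operatorname{Var}F\le C\,\mathbb EF,\qquad \mathbb Ee^{-F}\le e^{-c\,\mathbb EF}.\tag{12}$$

## Appendix C: Proof of Proposition 1

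Let $k=\lambda_p\mathbb E[K_i\rho_i^2]/\delta$. By (6), $\delta k=(1-\eta)^\gamma L+O(\sqrt L)$. Hence
$$(1-\delta)k=\big((1-\eta)^\gamma+o(1)\big)\frac L\gamma,\qquad \log\frac{q_0}m=(1+o(1))\frac L\gamma.\tag{13}$$
Fix $t$ and a point $x$ off the lattice, and write $z_i=z_i(x)$. By (11), $\mathbb E\sum_i\min(1,z_i)\le CL$. So the series defining the protocol converge almost surely. Define
$$W(x)=m\exp\sum_i\big(\psi_i(z_i)-z_iQ_i^0(t)\big).$$
Since $Q\ge Q^0$, we have $q(x,t)\le W(x)$. Independence of the $Q_i^0$ gives
$$\mathbb E'W(x)=m,\qquad \mathbb E'[Q_i^0(t)W(x)]=m\psi_i'(z_i).\tag{14}$$

*Step 1: delay.* Given $\mathcal F_t$, the active STs form a PPP of intensity $\lambda_sq(x,t)$. By (1) and (2),
$$\mathbb E[h_i(t)\mid\mathcal F_t]\le\lambda_s\int q(x,t)\min\{1,\chi s(P_*)|x-y_i|^{-\alpha}\}\,dx\le Cq_0.$$
Combining the first inequality with (14) and (4) gives
$$\mathbb E'[Q_i^0h_i]\le\lambda_sm\chi s(P_*)K_i\rho_i^{2-\alpha}=(1-\eta)\chi\tau K_i\rho_i^{2-\alpha}\le(1-\eta)\varepsilon_i.$$
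Since $q_0\to0$, Lemma 1(b) proves admissibility for large $\Lambda$.

*Step 2: a dominating queue.* Give every ST an independent uniform label, and let it transmit when the label is below $q(x,t)$. Let $Q_i^+$ be the queue obtained when all STs with labels below $q_0$ transmit. Then $Q_i^0\le Q_i\le Q_i^+$. Given the marks, the pair $(Q_i^0,Q_i^+)$ is independent of $(Q_j^0)_{j\ne i}$.

The queue $Q_i^+$ has i.i.d. service opportunities with probability $\mu-O(q_0)$. It starts, and hence stays, stochastically below its stationary law. That law is (3) with $\xi_i$ increased by $O(q_0)$. Call its exponent $\psi_i^+$. Since
$$\frac{\partial\psi}{\partial\xi}=\frac{1-e^{-z}}{(1-\xi)(1-\xi e^{-z})},$$
estimate (9) gives, for $u\in[0,\infty]$,
$$\psi_i^+(z+u)-\psi_i(z)\le Ce^{-z}\min(1,u)+Cq_0\min(1,z).\tag{15}$$

*Step 3: the density of successes.* Put $u_i=\infty$ if $|x-y_i|\le2(d_p+d_s)$, and $u_i=C|x-y_i|^{-\alpha}$ otherwise. For a suitable $C$, interference from PT $i$ multiplies the success probability of an ST at $x$ by at least $e^{-u_iQ_i}$. The other STs contribute a factor of at least $e^{-Cq_0}$. By the Mecke formula, the mean density of successes at $x$ is at least
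$$\lambda_ss(P_*)e^{-Cq_0}\;\mathbb E\big[q(x,t)e^{-\sum_iu_iQ_i}\big].\tag{16}$$

Let $Y_i=\exp(z_iQ_i^0-(z_i+u_i)Q_i^+)\in[0,1]$. Then
$$q(x,t)e^{-\sum_iu_iQ_i}\ge\min(q_0,W)\prod_iY_i\ge W\mathbf 1\{W\le q_0\}-\sum_iW(1-Y_i).\tag{17}$$
By the independence in Step 2,
$$\mathbb E'[W(1-Y_i)]=m\big(1-e^{\psi_i(z_i)}\mathbb E'e^{-(z_i+u_i)Q_i^+}\big)\le m\big(\psi_i^+(z_i+u_i)-\psi_i(z_i)\big).$$
Use (15) and $\rho_i\ge L^{1/4}$. The mean of the last sum in (17) is then at most
$$Cm\sum_i\min(1,|x-y_i|^{-\alpha})\,e^{-L^{\alpha/4}|x-y_i|^{-\alpha}}+Cmq_0L.$$
Splitting this sum at distance $L^{1/8}$ shows that the bound is $o(m)$, uniformly in $x$.

*Step 4: the main term.* Let $\widetilde{\mathbb P}$ have density $W/m$ with respect to $\mathbb P$. By (14), the marks keep their law. Given the marks, the $Q_i^0(t)$ remain independent, now with means $\psi_i'(z_i)$ and variances $|\psi_i''(z_i)|$. So under $\widetilde{\mathbb P}$, the variable $\log(W/m)$ is a sum of independent terms.

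The function $\psi(z)-z\psi'(z)$ is nonnegative and nondecreasing. By (4), (10) and (11), the sum has mean $(1-\delta)k+O(\sqrt L)$. By (9), its variance is at most $C\,\mathbb E\sum_i\min(1,z_i)\le CL$. Chebyshev's inequality and (13) now give
$$\mathbb E[W\mathbf 1\{W\le q_0\}]=m\,\widetilde{\mathbb P}\big(\log(W/m)\le\log(q_0/m)\big)=(1-o(1))m.$$
Thus (16) is at least $(1-o(1))\lambda_ss(P_*)m=(1-o(1))(1-\eta)^2\tau^*$, uniformly in $x$ and $t$. ∎

## Appendix D: Proof of Proposition 2

In this appendix, $\tau=\tau^*$, $\rho_i=\rho_i(\tau)$ and $k=(\log\Lambda)/\delta$. Fix $\eta\in(0,\delta/4)$. Constants may also depend on $\eta$.

We charge each transmission for the budgets that it uses. A protocol might concentrate its traffic in rare regions with few sensitive primaries, where the charges are low. The following lemma raises the prices in those regions at negligible cost.

**Lemma 2.** *There are constants $\zeta\in(0,1)$ and $N>1$ such that, for all large $\Lambda$, there are functions $n_i\in\{0,1,N\}$ of the marks with the following properties. Put $b_i=(n_i\rho_i)^\alpha$ and*
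$$g_i(x)=b_i|x-y_i|^{-\alpha}\mathbf 1\{|x-y_i|>\zeta\rho_i\},\qquad \Psi(x)=\sum_i\psi_i(g_i(x)).$$

1. *If $n_i\neq0$, then $\rho_i^2\ge ck$.*
2. *For every $i$, $\lambda_p\mathbb E[b_i\varepsilon_i]\le(1+\eta)\chi\tau\delta k$.*
3. *For every $x$, $\mathbb P(\Psi(x)<(1-3\eta)k)\le e^{-k}$.*

*Proof.* The measure $\nu(\cdot)=\lambda_p\mathbb E[K_i\rho_i^2;\rho_i\in\cdot\,]/\delta$ has mass $k$ by (6), and $\nu([0,r])\le C_1r^2$. Let
$$r_0=\sqrt{\eta k/(2C_1)},\qquad r_1=\inf\{r:\nu([0,r])\ge\eta k\}.$$
Then $r_0<r_1$, and
$$\nu([r_0,r_1])\ge\eta k/2,\qquad \nu([r_1,\infty))\ge(1-\eta)k.$$
Call $i$ *small* if $\rho_i\in[r_0,r_1]$ and *large* if $\rho_i\ge r_1$. An index may be both.

By (9) and (10), we can fix $\zeta$ so that, for all loads,
$$\int_{|u|>2\zeta}\psi_i\big((|u|+\zeta)^{-\alpha}\big)\,du\ge(1-\eta)K_i/\delta.$$
Tile the plane with squares of diameter $\zeta r_1$. For a square with center $o$, put
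$$F_o=\sum_{i\text{ large}}\psi_i\big((|o-y_i|/\rho_i+\zeta)^{-\alpha}\big)\mathbf 1\{|o-y_i|>2\zeta\rho_i\}.$$
The radial function in this sum is a difference of two functions covered by (11). Since $\mathbb E\rho_i\le C\sqrt k$,
$$(1-\eta)^2k-C\sqrt k\le\mathbb EF_o\le Ck.$$
Call the square *poor* if $F_o<(1-3\eta)k$. Changing one mark changes $F_o$ by at most a constant. By (12) and Chebyshev's inequality, a square is therefore poor with probability at most $C/k$, even when any one mark is given.

Set $n_i=0$ if $\rho_i<r_0$. Set $n_i=N$ if $i$ is small and a poor square lies within distance $Nr_1$ of $y_i$. Otherwise set $n_i=1$. Property 1 is immediate.

Only $O((N/\zeta)^2)$ squares lie within that distance. For any fixed $N$, the mean of $n_i^\alpha$ given the mark of $i$ is thus at most $1+O(1/k)$. Property 2 follows from (6).

If $x$ lies in the square with center $o$, then $|x-o|\le\zeta\rho_i$ for every large $i$. Hence $\Psi(x)\ge F_o$, and the event in property 3 can occur only if this square is poor. In that case, every small $i$ with $|x-y_i|\le N\rho_i$ has $n_i=N$. Therefore
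$$\Psi(x)\ge F_x':=\sum_{i\text{ small}}\psi_i(1)\mathbf 1\{\rho_i<|x-y_i|\le N\rho_i\}.$$
Counting lattice points gives $\mathbb EF_x'\ge c(N^2-1)k-CN\sqrt k$. Choose $N$ to be a sufficiently large constant. Then (12) gives
$$\mathbb P(F_x'<k)\le e^k\,\mathbb Ee^{-F_x'}\le e^{-k},$$
which proves property 3. ∎

*Step 1: charging the transmissions.* Let $U(x,t)=\sum_ig_i(x)X_i(t)$ and $v=(\delta-3\eta)k$. We have $\mathbb E'e^{-U(x,t)}=e^{-\Psi(x)}$ and $(v-U)^+\le\min(v,e^{v-U})$. Property 3 gives
$$\mathbb E(v-U(x,t))^+\le ve^{-k}+e^{-(1-\delta)k}\le2\Lambda^{-1/\gamma}\le2\tau.$$

Put $a_x=s(P_x)\in[0,1]$. This bounds the success probability of the ST at $x$, and
$$va_x\le a_xU(x,t)+(v-U(x,t))^+.$$
The field $U(\cdot,t)$ is independent of $\Phi_t$. Campbell's formula therefore yields
$$v\,\mathbb E\sum_{x\in\Phi_t\cap\mathcal C_R}a_x\le\sum_i\mathbb E\Big[X_i(t)\sum_{x\in\Phi_t\cap\mathcal C_R}a_xg_i(x)\Big]+2\tau\lambda_s\pi R^2.\tag{18}$$

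*Step 2: primaries outside the disc.* We have $\mathbb Eg_i(x)\le\bar g(x-y_i)$, where
$$\bar g(u)=N^\alpha\,\mathbb E\min\{\zeta^{-\alpha},\rho_i^\alpha|u|^{-\alpha}\}.$$
This function is integrable because $\mathbb E\rho_i^2<\infty$. The terms of (18) with $y_i\notin\mathcal C_R$ sum to at most
$$C\int\bar g(u)\,\#\{i:y_i\notin\mathcal C_R,\ y_i+u\in\mathcal C_R\}\,du.$$
The count is $O(R^2)$ uniformly in $u$, and $O(R)$ for each fixed $u$. By dominated convergence, these terms divided by $R^2$ tend to zero as $R\to\infty$, uniformly in $t$.

*Step 3: primaries inside the disc.* For $n_i\ne0$, let
$$I_i=\chi\sum_{x\in\Phi_t:\,|x-y_i|>\zeta\rho_i}a_x|x-y_i|^{-\alpha},$$
and let $\bar I_i$ be the same sum with every $a_x$ replaced by one. By (1) and (2), $h_i\ge I_i/(1+I_i)$. Hence
$$I_i\le(1+\eta)h_i+\bar I_i\mathbf 1\{\bar I_i>\eta\}.$$

With $r=\zeta\rho_i$, the exponential formula for the PPP gives
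$$\mathbb E'e^{r^\alpha\bar I_i/\chi}=\exp\Big(\lambda_s\int_{|u|>r}(e^{(r/|u|)^\alpha}-1)\,du\Big)\le e^{Cr^2}.$$
For $p\ge1/\eta$, we have $y\mathbf 1\{y>\eta\}\le e^{p(y-\eta)}$. Take $p=r^\alpha/\chi$. By property 1 and $\alpha>2$, for large $\Lambda$,
$$b_i\,\mathbb E'[\bar I_i;\bar I_i>\eta]\le(N\rho_i)^\alpha e^{Cr^2-\eta r^\alpha/\chi}\le e^{-ck^{\alpha/2}}\le\tau.$$
Consequently,
$$\frac{b_i}\chi\mathbb E'[X_iI_i]\le(1+\eta)\frac{b_i}{\chi}\mathbb E'[X_ih_i]+C\tau.$$

The mean of the left side bounds the $i$th term of (18). The left side is also at most $C\rho_i^2$, which is integrable and does not depend on $t$. We may thus apply the reverse Fatou lemma to its time averages. By the hypothesis and property 2, the upper time average of the $i$th term is at most $(1+\eta)^2\tau\delta k/\lambda_p+C\tau$.

Average (18) over time, divide by $\pi R^2$ and let $R\to\infty$. This gives
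$$(\delta-3\eta)k\,T\le(1+\eta)^2\delta k\,\tau+C\tau.$$
Let $\Lambda\to\infty$ and then $\eta\downarrow0$. All the estimates of Appendix B hold for $\xi=0$, so the last assertion of the proposition follows as well. ∎

## Appendix E: Proofs of Theorem 1 and Its Corollaries

*Theorem 1.* By Lemma 1(a), every admissible protocol satisfies Proposition 2 with $X_i=Q_i^0$. Together with Proposition 1 for arbitrarily small $\eta$, this proves the asymptotic formula.

Increasing the allowances cannot decrease $T^*$. If $\Lambda=\infty$, replace $\Delta_i$ by $\Delta_i+a$. The new value of $\Lambda$ is finite and tends to infinity as $a\downarrow0$, so the upper bound forces $T^*=0$. If $\Lambda<\infty$, replace $\Delta_i$ by $\min(\Delta_i,a)$. For small $a$, the new value is finite and large, so the lower bound gives $T^*>0$. ∎

*Corollary 1.* Take $\Delta_i=D_{\max}-D_i^0$ if $\lambda_i\le\lambda_c-\beta$, and $\Delta_i=\infty$ otherwise. For the protected links,
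$$\varepsilon_i=\lambda_i(D_{\max}-1)(\lambda_c-\lambda_i)/\mu.$$
At $\beta=0$, the moment (5) is finite exactly when $\gamma<1$, that is, when $\alpha>4$. As $\beta\downarrow0$, we have $\Lambda\sim\Lambda_0\log(1/\beta)$ if $\gamma=1$, and $\Lambda\sim\Lambda_0\beta^{1-\gamma}/(\gamma-1)$ if $\gamma>1$. Apply Theorem 1. ∎

*Corollary 2.* Apply Theorem 1 with $\Lambda=\lambda_p\chi^\gamma K^{1+\gamma}\varepsilon^{-\gamma}$. Under ALOHA with probability $q$ and power $P$, the variable $h_i(t)$ is independent of $Q_i^0(t)$ and has mean $1-e^{-cqP^\delta}$. Lemma 1(a) forces $qP^\delta=O(\Delta)$. Finally, $T\le\lambda_sqs(P)\le CqP^\delta$. ∎

## Appendix F: Proof of Theorem 2

It suffices to prove the two bounds, since the criterion then follows as in Appendix E.

Let $\omega=\theta(d_p/\ell)^\alpha$ and $G_{ij}=(1+|y_i-y_j|/\ell)^{-\alpha}$. The row sums of $G$ are finite. Entrywise,
$$w\le4^\alpha\omega\,G,\qquad G^2\le C_\alpha G,\tag{19}$$
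where $G^2$ is the matrix product. The first bound uses $d_p\le\ell/2$. The second holds because any intermediate point is at least half the distance away from one of the two endpoints.

Put $\mu^+=(\mu+\lambda_{\max})/2$. Choose $\bar h>0$ and $\omega_0$ so small that $\mu(1-\bar h)\prod_j(1-w_{ij})\ge\mu^+$ for all $i$. Write $Z_i=Q_i-Q_i^0\ge0$.

*Step 1: the upper bound.* Given the marks, $Q^0$ is a monotone Markov chain. Its law at time one dominates its initial law, because the dynamics without mutual interference preserve that law. So $\mathbb E'Q_i^0(t)$ is nondecreasing. It is bounded, by comparison with a queue of service probability $\mu^+$. It therefore converges, and admissibility gives $\langle Z_i\rangle\le\lambda_i\Delta_i$.

If $A_i(t-1)=1$, then $Q_i^0(t)\ge1$. Condition on the history and the secondary decisions. With probability at least $\mu^+h_i(t)$, the packet then succeeds without the STs and fails with them. On that event, $Z_i(t+1)\ge1$. Hence $X_i(t)=A_i(t-1)$ satisfies
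$$\langle X_ih_i\rangle\le\lambda_i\Delta_i/\mu^+\le C\varepsilon_i.$$
(For $t=0$, take independent Bernoulli variables of mean $\lambda_i$.) Apply Proposition 2 with $\xi_i=0$ and with the allowances multiplied by $C$. By (9), this changes $\Lambda$ by a factor bounded above and below. The upper bound follows.

*Step 2: a protocol.* Associate with site $j$ the disc of radius $\ell/10$ about $y_j+(\ell/2,\ell/2)$. We allow at most one active ST in each disc and none elsewhere. Active STs use a constant power $P_0$. Then
$$h_i\le CP_0\sum_{j\text{ active}}G_{ij},$$
and we fix $P_0$ so that $h_i\le\bar h$ always.

An ST selected without regard to its receiver direction succeeds with probability at least a constant. Indeed, the number of nearby transmitters is bounded. So with probability at least $1/2$, the SR is at least a fixed distance from every interferer, and its mean interference is then bounded.

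Let $\tau=c_0\Lambda^{-1/\gamma}$ and $\rho_i=\rho_i(\tau)$. Call $j$ *open* if $|y_j-y_i|\ge\rho_i$ for every $i$ with $\rho_i>\ell$. By a union bound and (6), $j$ fails to be open with probability at most $C\mathbb E\rho_i^2\le Cc_0^\gamma$. Fix $c_0$ so that this is at most $1/2$.

In each slot, each open site is selected independently with probability $p=c_1\tau$. It then activates one uniformly chosen ST in its disc, if there is one. This gives $T\ge cp$. Moreover, $H_i=\mathbb E'h_i(t)\le Cp\sum_{j\text{ open}}G_{ij}$. By (19),
$$(GH)_i\le Cp\sum_{j\text{ open}}G_{ij}\le Cp\,\rho_i^{2-\alpha}\le Cc_1\varepsilon_i.\tag{20}$$
For $\rho_i\le\ell$, the middle inequality follows from the bounded row sums of $G$.

It remains to prove
$$\mathbb E'Z_i(t)\le C(GH)_i.\tag{21}$$
Then (20) makes the protocol admissible for a small constant $c_1$.

*Step 3: propagation of the added backlog.* This protocol ignores the queues, so we may condition on the whole process $h$. We realize the service outcomes through independent variables $N_i(t)\sim\mathrm{Bernoulli}(\mu)$, $E_{ij}(t)\sim\mathrm{Bernoulli}(w_{ij})$ and uniform $U_i(t)$. A busy primary succeeds when $N_i=1$, $U_i>h_i$, and $E_{ij}=0$ for all busy $j$. We build $Q^0$ from the same variables with $h=0$. Both systems have the correct laws.

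Let $Q_i^+$ have the same initial state and arrivals as $Q_i$. It is served only when $N_i=1$, $U_i>\bar h$ and all $E_{ij}=0$. These queues are independent, have service probability at least $\mu^+$, and satisfy $Q^0\le Q\le Q^+$.

The difference $Z_i$ starts at zero and vanishes whenever $Q_i^+=0$. It can increase in slot $s$, by one, only if $U_i(s)\le h_i(s)$, or if $E_{ij}(s)=1$ for some $j$ with $Z_j(s)\ge1$. Let $B_i(s,t)$ indicate that $Q_i^+(r)\ge1$ for all $s<r\le t$. Then
$$Z_i(t)\le\sum_{s<t}B_i(s,t)\Big(\mathbf 1\{U_i(s)\le h_i(s)\}+\sum_jE_{ij}(s)Z_j(s)\Big).$$
Iterating bounds $Z_i(t)$ by a sum over $n\ge0$, sites $i_0,\dots,i_n=i$ and times $s_0<\dots<s_n<s_{n+1}=t$. Each term is
$$\mathbf 1\{U_{i_0}(s_0)\le h_{i_0}(s_0)\}\prod_{l=1}^nE_{i_li_{l-1}}(s_l)\prod_{l=0}^nB_{i_l}(s_l,s_{l+1}).\tag{22}$$
The $U$ and $E$ factors all equal one with probability $h_{i_0}(s_0)\prod_{l=1}^nw_{i_li_{l-1}}$. Conditioning on this event keeps the queues $Q_j^+$ independent. It alters only the step of $Q_{i_l}^+$ in slot $s_l$, for each $l$.

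Since $\mu^+>\lambda_{\max}$, there are $a>1$ and $\kappa<1$ such that $\mathbb E'a^{Q_j^+(0)}\le C$ and the following hold.

- An unaltered step from a nonempty state multiplies the conditional mean of $a^{Q_j^+}$ by at most $\kappa$.
- Any step multiplies $a^{Q_j^+}$ by at most $a$.
- Consequently, any run of unaltered steps multiplies its conditional mean by at most $1+a/(1-\kappa)$.

For each distinct site on the path, bound the product of its $B$ factors by that product times $a^{Q_j^+}$, evaluated at the end of its last interval. Apply the three estimates successively in time. The $l$th interval contributes at most $C\kappa^{s_{l+1}-s_l-1}$, even when a site is visited repeatedly.

Sum (22) over the times and sites, and average over $h$. We obtain
$$\mathbb E'Z_i(t)\le\sum_{n\ge0}C_2^{\,n+1}(w^nH)_i,$$
where $C_2$ depends only on $\mu$ and $\lambda_{\max}$. By (19), $w^n\le(4^\alpha C_\alpha\omega)^nG$. Reduce $\omega_0$ so that $4^\alpha C_\alpha C_2\omega_0\le1/2$. The series then gives (21). ∎
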